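# A short proof of the bias and variance expansions for the local linear semivariogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the expansions of García-Soidán, González-Manteiga and Febrero-Bande for the mean and variance of the local linear semivariogram at a fixed positive lag. The sites are drawn at random from a growing region, and the covariances of the squared increments are bounded and integrable, uniformly near that lag. We condition on the field instead of the sites, so that only one variance bound for sums over pairs and two changes of variables are needed. To make its moments finite, the estimator is set to zero when its denominator is below $n^{-2}$. The conditional expansions hold without this convention.

*Keywords:* Isotropy; Local linear regression; Random design; U-statistic; Variogram

## 1. Introduction

Consider a random field $Z$ on $\mathbb R^d$ whose increments have mean zero and satisfy
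$$\operatorname{Var}[Z(x)-Z(y)]=2\gamma(\|x-y\|).$$
Such a field is called intrinsic and isotropic, and $\gamma$ is its semivariogram. We observe $Z$ at sites $S_1,\dots,S_n$ and wish to estimate $\gamma(s)$ at a lag $s>0$. Given a kernel $K$ and a bandwidth $h$, put
$$X_{ij}=\frac{\|S_i-S_j\|-s}{h},\qquad Y_{ij}=\frac12\,(Z(S_i)-Z(S_j))^2 .$$
The local linear semivariogram is the intercept of the line fitted to the points $(X_{ij},Y_{ij})$ by least squares with weights $K(X_{ij})$. Explicitly,
$$\tilde\gamma_h(s)=\frac{\sum_{i,j}w_{ij}Y_{ij}}{\sum_{i,j}w_{ij}},\qquad w_{ij}=h^2K(X_{ij})\sum_{k,l}K(X_{kl})X_{kl}(X_{kl}-X_{ij}).\tag{1}$$

Kernel estimators of covariance functions under random designs were studied by Hall et al. (1994) and Hall and Patil (1994), and the Nadaraya–Watson semivariogram by García-Soidán et al. (2004). Bilchouris and Olenko (2024) survey the area. For the empirical covariogram sampled on a stationary point process, Błaszczyszyn et al. (2026) give a limit theory under mixing conditions.

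The estimator (1) is due to García-Soidán et al. (2003), cited below as GGF. Their Theorem 3.1 gives its asymptotic bias and variance, and we know of no later proof. They condition on the sites, which leads to almost sure expansions of two sums over four indices and one sum over eight. The first expansion is sketched by means of martingale differences and an argument from Hall et al. (1994). The other two are stated by analogy.

Our purpose is to give a complete proof that needs none of these expansions. Given the *field*, the noise in (1) is made up of U-statistics of order two in the sites. Each lies within $O(n^{-1/2})$, in mean square, of its conditional mean, and this error is negligible. The conditional mean does not involve the sites, and its variance is a single explicit integral.

The ingredients are classical. We use the matrix form of local linear regression (Fan and Gijbels, 1996) and the count of overlapping pairs from Hoeffding (1948). Separating the variability of a field from that of its sampling is a familiar idea; see Karr (1986) and Lahiri (2003).

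Section 2 lists the hypotheses and compares them with those of GGF, whose printed statement needs some corrections. Section 3 states the results, and the appendix proves them.

## 2. Notation and technical details

The lag $s>0$ is fixed, and limits are taken as $n\to\infty$. The kernel and the field are subject to the following conditions.

**(H1)** $K$ is a bounded symmetric density that vanishes outside $[-C,C]$.

**(H2)** $Z$ is intrinsic and isotropic, and $\gamma$ is twice continuously differentiable near $s$.

**(H3)** For some bounded continuous function $g$ and all points $s_1,\dots,s_4$,
$$\operatorname{Cov}[(Z(s_1)-Z(s_2))^2,(Z(s_3)-Z(s_4))^2]=g(\|s_1-s_3\|,\|s_2-s_4\|,\|s_1-s_4\|,\|s_2-s_3\|).$$

In the variables $x=s_1-s_2$, $y=s_3-s_4$ and $t=s_1-s_3$, this covariance is
$$G(x,y,t)=g(\|t\|,\|t+y-x\|,\|t+y\|,\|t-x\|).$$
Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with surface measure $d\theta$ and total mass $A_d$. For $d=1$ this is counting measure on $\{-1,1\}$. Define
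$$B_d(r,r')=\int_{\mathbb S}\int_{\mathbb S}\int_{\mathbb R^d}G(r\theta,r'\theta',t)\,dt\,d\theta\,d\theta'.\tag{2}$$

**(H4)** The integral (2) converges absolutely and uniformly near $(s,s)$. That is, the integral of $|G|$ over $\|t\|>R$ tends to $0$ as $R\to\infty$, uniformly for $r,r'$ in a neighborhood of $s$.

The rates and the design are those of GGF.

**(H5)** $h\to0$, $nh\to\infty$ and $\lambda^d/(nh)\to c\in(0,\infty)$, where $\lambda=\lambda_n$.

**(H6)** $S_i=\lambda U_i$, where $U_1,U_2,\dots$ are independent with density $f_0$ and independent of $Z$, which is jointly measurable. For $k=1,2,3$, the density $f_k$ of $(U_1-U_2,\dots,U_1-U_{k+1})$ is continuous at the origin, and $f_1(0)>0$.

Independence and measurability are implicit in GGF. Otherwise, each of (H1)–(H6) follows from their conditions (S1)–(S10). We need neither their lower bound on $f_0$ nor the differentiability of $g$ and the $f_k$. The latter already fails for the uniform law on $[0,1]$, where $f_1(x)=(1-|x|)_+$.

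Three points of the printed statement require correction.

*The integrability condition.* Condition (S5) of GGF integrates $|G|$ over all four points, subject to $x$ and $y$ being bounded. The integrand is invariant under a common translation, so the integral is finite only if $G\equiv0$, in which case (H4) is trivial. To obtain a useful condition, the translation must be factored out. Since the theorem concerns the single value $B_d(s,s)$, (H4) does this lag by lag. It covers the examples of GGF, namely Gaussian fields whose semivariogram reaches its sill at a finite range or approaches it exponentially fast. Merely fixing $s_1$ in (S5) controls only an average over lags, and we do not claim the variance formula under that reading. The bias formula does not use (H4).

*The constant $B_d$.* Formula (A.3) of GGF is (2) in polar coordinates, except that it lacks the Jacobian $\|t\|^{d-1}$. This factor is needed for $\lambda^{-d}B_d$ to be independent of the unit of length.

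*The denominator.* The denominator of (1) can vanish, and its small values can make the variance infinite (Remark 3.4). We therefore adopt the convention
$$\tilde\gamma_h(s)=0\quad\text{if}\quad \sum_{i,j}w_{ij}<n^{-2}.\tag{3}$$
This is a variant of the device of Fan (1993), who adds $n^{-2}$ to the denominator.

## 3. Main results

Write $c_{i,K}=\int_{-C}^{q}z^iK(z)\,dz$, where $q=\min\{s/h,C\}$, and
$$\sigma^2=\frac{f_3(0,0,0)\,B_d(s,s)}{4\,(f_1(0)A_d)^2}.$$

**Theorem 3.1.** *Fix $s>0$, assume (H1)–(H6), and define $\tilde\gamma_h(s)$ by (1) and (3). Then, with moments taken over both the field and the sites,*
$$E[\tilde\gamma_h(s)]=\gamma(s)+\frac{c_{2,K}^2-c_{1,K}c_{3,K}}{2(c_{0,K}c_{2,K}-c_{1,K}^2)}\,\gamma''(s)h^2+o(h^2),$$
$$\operatorname{Var}[\tilde\gamma_h(s)]=\sigma^2\lambda^{-d}+o(\lambda^{-d}+h^4).$$

The theorem is proved in Section A.1.

**Remark 3.2.** As in the theorem of GGF, $s$ is fixed, so $q=C$ for large $n$. Then $c_{0,K}=1$ and $c_{1,K}=c_{3,K}=0$, and the coefficient of $h^2$ is
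$$b=\tfrac12\,c_{2,K}\,\gamma''(s).$$
Lags that tend to zero with $h$ are not considered.

One may also regard the sites as a given realization of $U=(U_1,\dots,U_n)$. Convention (3) is then unnecessary.

**Proposition 3.3.** *Fix $s>0$ and assume (H1)–(H6). The ratio (1) is defined with probability tending to one, and*
$$h^{-2}\big(E[\tilde\gamma_h(s)\mid U]-\gamma(s)\big)\to b,\qquad \lambda^d\operatorname{Var}[\tilde\gamma_h(s)\mid U]\to\sigma^2$$
*in probability. If $f_0$ is bounded, both limits hold almost surely.*

This complement is proved in Section A.2 and is not needed for Theorem 3.1.

**Remark 3.4.** Theorem 3.1 fails without a safeguard such as (3), as Seifert and Gasser (1996) found in ordinary regression. Take $d=1$, with $f_0$ and $K$ uniform. Let $Z$ be stationary and Gaussian, with a smooth compactly supported covariance and $\gamma(s)>0$.

For large $n$, consider the designs in which $|X_{12}|,|X_{34}|\le C$, the pairs $\{S_1,S_2\}$ and $\{S_3,S_4\}$ lie far apart, and the other sites form a tight cluster far from both. On this event of positive probability, (1) equals
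$$\frac{X_{34}Y_{12}-X_{12}Y_{34}}{X_{34}-X_{12}},$$
with $Y_{12}$ and $Y_{34}$ conditionally independent. Its conditional variance is at least a positive constant times $(X_{12}^2+X_{34}^2)/(X_{12}-X_{34})^2$. This function is not integrable on $[-C,C]^2$, so the unconditional second moment is infinite.

## Appendix A

Take $n$ so large that $Ch<s$, which removes the terms with $i=j$ from (1). Write $\|W\|_2=(E\|W\|^2)^{1/2}$ and
$$\varepsilon_{ij}=Y_{ij}-\gamma(\|S_i-S_j\|),\qquad \kappa=s^{d-1}A_df_1(0)/c .$$
Given $U$, the $\varepsilon_{ij}$ have mean zero and covariances $G/4$, which are bounded. For a bounded measurable function $\varphi$ vanishing outside $[-C,C]$, define
$$L(\varphi)=\frac1n\sum_{i\ne j}\varphi(X_{ij}),\qquad T(\varphi)=\frac1n\sum_{i\ne j}\varphi(X_{ij})\varepsilon_{ij},\qquad \tau(\varphi)=E[T(\varphi)\mid Z].$$
Note that $\tau(\varphi)$ has mean zero and is independent of $U$.

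**Lemma A.1.** *Under (H1)–(H6):*

(a) $\operatorname{Var}L(\varphi)=O(n^{-1})$ *and* $\|T(\varphi)-\tau(\varphi)\|_2^2=O(n^{-1})$;

(b) $E\,L(\varphi)\to\kappa\int\varphi$;

(c) $\lambda^d\,E\,\tau(\varphi)^2\to\kappa^2\sigma^2\big(\int\varphi\big)^2$.

**Proof.** (a) The shell $\{x:|\,\|x\|-s|\le Ch\}$ has volume $O(h)$, and $h\lambda^{-d}=O(n^{-1})$. Since $f_1$ and $f_2$ are bounded near the origin,
$$P(|X_{12}|\le C)=O(n^{-1}),\qquad P(|X_{12}|\le C,\ |X_{13}|\le C)=O(n^{-2}).$$
Let $\xi_{ij}=\xi_{ji}$ denote either $\varphi(X_{ij})$ or $\varphi(X_{ij})\varepsilon_{ij}$. Given $Z$, these variables have a common mean, so their covariances are at most their product moments. Those with disjoint index pairs are conditionally independent. At most $2n^2$ couples of pairs share two indices, and at most $4n^3$ share one. Hence
$$E\operatorname{Var}\Big[\frac1n\sum_{i\ne j}\xi_{ij}\,\Big|\,Z\Big]\le 2E\xi_{12}^2+4nE|\xi_{12}\xi_{13}|=O(n^{-1}),$$
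where the last step uses the boundedness of $E[\varepsilon_{ij}^2\mid U]$.

(b) In polar coordinates, with $r=s+hz$,
$$E\,L(\varphi)=\frac{(n-1)h}{\lambda^d}\int\varphi(z)\,r^{d-1}\int_{\mathbb S}f_1(r\theta/\lambda)\,d\theta\,dz\ \longrightarrow\ \kappa\int\varphi .$$

(c) We have $\tau(\varphi)=(n-1)E[\varphi(X_{12})\varepsilon_{12}\mid Z]$, and the pairs $(1,2)$ and $(3,4)$ are independent given $Z$. Therefore
$$E\,\tau(\varphi)^2=(n-1)^2\,E[\varphi(X_{12})\varphi(X_{34})\,\varepsilon_{12}\varepsilon_{34}].$$
The vector $(x,y,t)=(S_1-S_2,\,S_3-S_4,\,S_1-S_3)$ has density $\lambda^{-3d}f_3(x/\lambda,\,t/\lambda,\,(t+y)/\lambda)$. Putting $r=s+hz$ and $r'=s+hz'$, we obtain
$$\lambda^dE\,\tau(\varphi)^2=\frac{(n-1)^2h^2}{4\lambda^{2d}}\iint\varphi(z)\varphi(z')\,(rr')^{d-1}I_n(r,r')\,dz\,dz',$$
where
$$I_n(r,r')=\int_{\mathbb S}\int_{\mathbb S}\int_{\mathbb R^d}G(r\theta,r'\theta',t)\,f_3\Big(\frac{r\theta}\lambda,\frac t\lambda,\frac{t+r'\theta'}\lambda\Big)\,dt\,d\theta\,d\theta'.$$

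The density $f_3$ may be taken to be bounded. Indeed, almost everywhere,
$$f_3(u_1,u_2,u_3)=\int f_0(u)\prod_{k=1}^3f_0(u-u_k)\,du\le\int f_0^4$$
by Hölder's inequality. Average the equality over $u_1,u_2,u_3$ in a ball shrinking to $0$. Lebesgue's differentiation theorem and Fatou's lemma then give $\int f_0^4\le f_3(0,0,0)$.

By (H4), the part of $I_n$ with $\|t\|>R$ is therefore uniformly small for large $R$. On $\|t\|\le R$, the integrand converges uniformly by continuity. Thus $I_n(r,r')\to f_3(0,0,0)B_d(s,s)$ uniformly in $|z|,|z'|\le C$, and (c) follows from (H5). ∎

### A.1. Proof of Theorem 3.1

Let $v(z)=(1,z)^{\mathsf T}$, and apply $L$, $T$ and $\tau$ entrywise. By Lemma A.1(a) and (b), the matrix $M=L(Kvv^{\mathsf T})$ tends to $\kappa\operatorname{diag}(1,c_{2,K})$ in mean square.

**Step 1: degenerate designs.** Put $\delta=\kappa\min\{1,c_{2,K}\}/512$, and let $\mathcal A$ be the event that the least eigenvalue of $M$ is at least $\delta$.

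Choose $16$ disjoint blocks of $\lfloor n/16\rfloor$ indices. Let $M_l$ be the part of the sum $M$ in which both indices belong to block $l$. Its mean tends to $\kappa\operatorname{diag}(1,c_{2,K})/256$, and the count in Lemma A.1(a) shows that its entries have variance $O(n^{-1})$. By Chebyshev's inequality, $M_l$ has an eigenvalue below $\delta$ with probability $O(n^{-1})$. The $M_l$ are independent and each $M-M_l$ is positive semidefinite, so
$$P(\mathcal A^c)=O(n^{-16}).$$

For every design, (1) has at most $n^2$ weights, each of size $O(n^2)$. Moreover, $E[Y_{ij}^2\mid U]$ is bounded wherever $w_{ij}\ne0$. With (3), this gives $E[\tilde\gamma_h(s)^2\mid U]=O(n^{12})$ uniformly in $U$. Consequently,
$$\big\|(\tilde\gamma_h(s)-\gamma(s))\,1_{\mathcal A^c}\big\|_2=O(n^{-2})=o(h^2).\tag{A.1}$$

**Step 2: an exact decomposition.** Set $p=M^{-1}(1,0)^{\mathsf T}$ on $\mathcal A$ and $p=0$ elsewhere. This vector depends only on $U$, has norm at most $1/\delta$, and tends in probability to $p_\infty=(1/\kappa,0)^{\mathsf T}$. Hence $\|p-p_\infty\|_2\to0$.

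On $\mathcal A$ we have $\sum w_{ij}=n^2h^2\det M\ge(nh\delta)^2$. So (3) does not apply for large $n$, and (1) reads
$$\tilde\gamma_h(s)=p^{\mathsf T}\,\frac1n\sum_{i\ne j}K(X_{ij})v(X_{ij})Y_{ij}.$$
By Taylor's formula, for $|X_{ij}|\le C$,
$$Y_{ij}=\gamma(s)+h\gamma'(s)X_{ij}+h^2\psi_n(X_{ij})+\varepsilon_{ij},$$
where $\psi_n(z)\to\gamma''(s)z^2/2$ uniformly on $[-C,C]$. Since $p^{\mathsf T}M=(1,0)$ on $\mathcal A$,
$$(\tilde\gamma_h(s)-\gamma(s))\,1_{\mathcal A}=h^2p^{\mathsf T}L(Kv\psi_n)+p^{\mathsf T}T(Kv).\tag{A.2}$$

**Step 3: the two terms.** Replacing $\psi_n$ by its limit changes $L(Kv\psi_n)$ by at most $o(1)L(K)$. Lemma A.1(a) and (b) thus give $L(Kv\psi_n)\to(\kappa b,0)^{\mathsf T}$ in mean square. As $p$ is bounded and $\|p-p_\infty\|_2\to0$,
$$\|p^{\mathsf T}L(Kv\psi_n)-b\|_2\to0.\tag{A.3}$$

For the second term, write $T=T(Kv)$ and $\tau=\tau(Kv)$, so that
$$p^{\mathsf T}T-\tau(K)/\kappa=(p-p_\infty)^{\mathsf T}\tau+p^{\mathsf T}(T-\tau).$$
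The vectors $p$ and $\tau$ are independent. Lemma A.1(a) and (c), together with $\lambda^d/n\to0$, therefore yield
$$\|p^{\mathsf T}T-\tau(K)/\kappa\|_2\le\|p-p_\infty\|_2\,\|\tau\|_2+\delta^{-1}\|T-\tau\|_2=o(\lambda^{-d/2}).\tag{A.4}$$

Since $E[p^{\mathsf T}T\mid U]=0$, relations (A.1)–(A.3) give $E[\tilde\gamma_h(s)]=\gamma(s)+bh^2+o(h^2)$. By Remark 3.2, this is the first assertion. Adding (A.4), we get
$$\big\|\tilde\gamma_h(s)-\gamma(s)-bh^2-\tau(K)/\kappa\big\|_2=o(h^2+\lambda^{-d/2}).$$
By Lemma A.1(c), the standard deviation of $\tilde\gamma_h(s)$ is then $\sigma\lambda^{-d/2}+o(h^2+\lambda^{-d/2})$. Squaring gives the second assertion. ∎

### A.2. Proof of Proposition 3.3

On $\mathcal A$, relation (A.2) shows that the conditional bias is $h^2p^{\mathsf T}L(Kv\psi_n)$ and the conditional variance is $E[(p^{\mathsf T}T)^2\mid U]$. The limits in probability follow from (A.3), (A.4) and Markov's inequality, because $\tau(K)$ is independent of $U$.

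Now let $f_0$ be bounded. It suffices to show that $L(\varphi)$ and $\lambda^dE[T(\varphi)^2\mid U]$ converge almost surely to $\kappa\int\varphi$ and $\kappa^2\sigma^2(\int\varphi)^2$. For then $\mathcal A$ holds eventually, $p\to p_\infty$, and the limits follow from (A.2).

By Lemma A.1, the means of these two quantities have the required limits. Each quantity has the form $n^{-1}\sum_I\xi_I$, where, respectively,
$$\xi_{(i,j)}=\varphi(X_{ij}),\qquad \xi_{(i,j,k,l)}=\frac{\lambda^d}{4n}\,\varphi(X_{ij})\varphi(X_{kl})\,G(S_i-S_j,\,S_k-S_l,\,S_i-S_k).$$

Fix at least one of the sites appearing in $\xi_I$, and average $|\xi_I|$ over the remaining $m$. We claim that the result is $O(n^{-m})$, uniformly in the fixed sites. A site confined to the shell around another contributes a factor $O(h\lambda^{-d})=O(n^{-1})$. This proves the claim unless one pair, say $(k,l)$, is free and disjoint from the other.

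In that case, average over $(S_k,S_l)$ first. By isotropy, $\iint|G(x,r'\theta',t)|\,dt\,d\theta'$ depends on $x$ only through $\|x\|$, so it is bounded by (H3) and (H4). The pair thus contributes $O(\lambda^dn^{-1}\cdot h\lambda^{-2d})=O(n^{-2})$, as required. With no site fixed, the claim gives the bound $O(n^{1-m})$. The same bounds therefore hold for $\xi_I-E\xi_I$.

Expand $E\big(\sum_I(\xi_I-E\xi_I)\big)^4$. A term vanishes unless each of its four index sets meets another. The sets can then be ordered so that all but at most two meet an earlier one. Integrating in reverse order, a term with $\nu$ distinct indices is $O(n^{2-\nu})$, and there are $O(n^\nu)$ such terms. Hence $n^{-1}\sum_I\xi_I$ has fourth central moment $O(n^{-2})$, and the Borel–Cantelli lemma completes the proof. ∎
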